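\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}[theorem]
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tl}{\tilde{\lambda}}
\newcommand{\hA}{\hat{A}}

\begin{document}

\title{Exact Age and Near-Optimal Key Placement for Coded Updates in Homogeneous Gossip Networks with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a Poisson gossip network in which a source splits each update into $n$ keys, any $k+1$ of which recover it, and places them at $n$ of the $m$ nodes. Nodes have memory and forward only the keys that the source gave them. When $s<n$ keys go to fixed subscribers and the rest to random nodes, only bounds on the version age were known. We find the exact age, on any graph and for any i.i.d. placement under which decoding is possible. For the complete homogeneous network, we prove that each additional subscriber strictly increases the average age, as simulations had suggested. On this network, uniform random placement is optimal among i.i.d. rules and is within a factor of two of every causal rule, including rules that observe all past gossip. For fixed rates, it is asymptotically optimal among causal rules whenever its age diverges. For fixed $k$, fixed rates and $n=o(m)$, the optimal age has order $(m/n)^{(k+1)/(k+2)}$, and we determine the leading constant.
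\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hen} status updates are protected by secret sharing~\cite{shamir} or by an erasure code, a receiver cannot recover an update from one packet. It must hold $k+1$ of the $n$ pieces, called \emph{keys}, and all of them must belong to the same version. If the network has more nodes than keys, the source must also decide where the keys of each version go.

In this work, we ask how this decision affects freshness when the keys spread by gossip. The source may serve the same \emph{subscribers} every time, draw new recipients at random, mix the two, or react to what has happened in the network. We work under the \emph{memory scheme}, in which keys of older versions are retained, so that a node collects several versions in parallel.

Freshness is commonly measured by the age of information~\cite{kaul} or by the version age~\cite{yates,abolhassani}, which counts how many versions a node is behind. For uncoded gossip, Yates~\cite{yates} computed the version age by a recursion over sets of nodes. Maranzatto and Michelen~\cite{mm} reversed time to express the age as a first passage time. Further results are surveyed in~\cite{survey}. In replicated storage, staleness under random read and write sets was analyzed in~\cite{bailis,zhong}, where a single copy of a version suffices. In broadcast scheduling, Kadota \emph{et al.}~\cite{kadota} proved performance guarantees for randomized policies against the optimal policy.

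The closest work is that of Bayram, Bastopcu, Belabbas and Ba\c{s}ar~\cite{conf,source}, who introduced the model used here. For nodes with memory, they found the age when the recipients never change. For a homogeneous network with $m$ nodes, $s$ subscribers and $n-s$ randomly placed keys, they bounded the average age $\Delta(s)$ by~\cite[Thm.~2, Cor.~2.1]{source}
\begin{equation}\label{eq:old}
L_B:=\tl\sum_{i=m-k}^{m-1}\frac1i\ \le\ \Delta(s)\ \le\ \tl\sum_{i=n-k}^{n}\frac1i=:U_B,
\end{equation}
where $\tl=(m-1)\lambda_s/\lambda_e$, and $\lambda_s$ and $\lambda_e$ are the update and gossip rates. Neither bound depends on $s$. For fixed $k\ge1$ and $n$, their ratio grows linearly in $m$. The obstacle to an exact formula was \emph{early stopping}, in which a newer version is decoded before an older one. The same authors observed numerically that $\Delta(s)$ increases with $s$, and left this unproved~\cite[Sec.~VI-B]{source}. We are not aware of any later improvement of~\eqref{eq:old}.

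Our contributions are listed below. All except the first concern the homogeneous network with $n<m$.
\begin{itemize}
\item We find the exact age with memory on an arbitrary network, for every i.i.d. placement under which the node can decode (Theorem~\ref{thm:exact}). This contains~\cite[Thm.~1]{source} and replaces~\eqref{eq:old} by an equality.
\item We prove $L_B<\Delta(0)<\Delta(1)<\dots<\Delta(n)<U_B$, and that no i.i.d. placement has age below $\Delta(0)$ (Theorem~\ref{thm:mono}).
\item We show that every causal placement rule has age between $(L_B+\Delta(0))/2$ and $\Delta(n)$. The upper bound is attained, and the weight $1/2$ is best possible for every $k$ (Theorem~\ref{thm:two}).
\item We show that uniform placement is asymptotically optimal among causal rules as $k\to\infty$, uniformly in all other parameters (Theorem~\ref{thm:largek}).
\item For fixed $k$, fixed rates and $n=o(m)$, we prove the same optimality and find the optimal age to first order (Theorem~\ref{thm:sparse}). If $n$ and $s$ are also fixed, $\Delta(s)$ has order $m^{(k+1)/(k+2)}$ when $n-s\ge k+1$, and order $m$ otherwise.
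\end{itemize}

Sec.~\ref{sec:model} describes the model, and Sec.~\ref{sec:prelim} sets up the time reversal. Secs.~\ref{sec:iid} and~\ref{sec:causal} treat i.i.d. and causal placement. Sec.~\ref{sec:num} works out an example, Sec.~\ref{sec:memory} compares with nodes that have no memory, and Sec.~\ref{sec:concl} concludes.

\section{System Model and Metric}\label{sec:model}
We adopt the model of~\cite{source} and allow the source more freedom. The receivers form the set $V^*=\{1,\dots,m\}$, and $0\le k<n\le m$. We abbreviate $\kappa:=k+1$. The source generates version $v$ at the $v$th arrival $\tau_v$ of a Poisson counter $N_0(t)$ of rate $\lambda_s$. At that instant, it gives one distinct key to each node of a set $\mathcal K^v\subseteq V^*$ of size $n$. Any $\kappa$ keys of a version decode it. Version $0$ is known to all nodes.

The directed edge $e_{ij}$ is activated by a Poisson counter of rate $\lambda_{ij}\ge0$, and all counters are mutually independent. Let $\mathcal N_j^+=\{i\ne j:\lambda_{ij}>0\}$. At an activation of $e_{ij}$, node $j$ obtains every key that node $i$ has so far received \emph{from the source}. Keys learned through gossip are stored but not forwarded.

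The \emph{$k$-keys version age} $A_j(t)$ is $N_0(t)$ minus the highest version that node $j$ can decode at time $t$. Its time average is
\[
\Delta_j(k):=\lim_{t\to\infty}\frac1t\int_0^tA_j(\tau)\,d\tau .
\]

We distinguish three nested classes of placement rules.
\begin{itemize}
\item Under a \emph{causal} rule, $\mathcal K^v$ is a function of all updates and activations in $[0,\tau_v]$ and of a random seed independent of the counters.
\item Under an \emph{i.i.d.} rule, the sets $\mathcal K^v$ are i.i.d. and independent of the counters.
\item Under the \emph{$s$-subscriber} rule, $\mathcal K^v=\mathcal S\cup\mathcal M^v$. Here $\mathcal S$ is a fixed set of $s\le n$ nodes, and the $\mathcal M^v$ are independent uniform $(n-s)$-subsets of $V^*\setminus\mathcal S$. We call the case $s=0$ the \emph{uniform} rule.
\end{itemize}
In~\cite{source}, the cases $s=n=m$, $s=n<m$ and $s<n<m$ are called full, total key and partial key subscription.

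A \emph{scalable homogeneous network} (SHN) has $\lambda_{ij}=\lambda:=\lambda_e/(m-1)$ for all $i\ne j$. On an SHN we always assume $n<m$, since otherwise the source has no choice. We put $\rho:=\lambda_s/\lambda_e$, so that $\tl=\lambda_s/\lambda=(m-1)\rho$. The average age of a rule $\pi$ and the optimal age are
\[
\Delta^\pi:=\liminf_{t\to\infty}\frac1{mt}\sum_{j\in V^*}\int_0^t\E[A_j(\tau)]\,d\tau,
\qquad \Delta^*:=\inf_{\pi\text{ causal}}\Delta^\pi .
\]
We write $\Delta(s)$ for $\Delta^\pi$ under the $s$-subscriber rule. For i.i.d. rules, Lemma~\ref{lem:marginal} and the proof of Theorem~\ref{thm:exact} show that $\Delta^\pi=\frac1m\sum_j\Delta_j(k)$ w.p.~1. Hence $\Delta(s)$ is the quantity in~\eqref{eq:old}.

\section{Preliminaries on Time Reversal}\label{sec:prelim}
As in~\cite{mm}, we look backward from a fixed time. Extend all counters to negative times. Give the fictitious updates before time $0$ key sets that are independent of the counters, and regard these sets as part of the seed. For an i.i.d. rule, continue the i.i.d. sequence.

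Fix $t\ge0$. From now on, \emph{update $\ell$} means the $\ell$th most recent update at time $t$. Let $t-u_\ell$ be its generation time and $K_\ell$ its key set. Define
\[
R_j(u):=\{j\}\cup\{i: e_{ij}\text{ is activated in }(t-u,t]\}.
\]
Update $\ell$ is a \emph{success} for $j$ if $|K_\ell\cap R_j(u_\ell)|\ge\kappa$, and a \emph{failure} otherwise. Let $\hA_j(t)$ be the number of failures before the first success.

\begin{lemma}\label{lem:back}
For every rule, $A_j(t)=\min\{\hA_j(t),N_0(t)\}$.
\end{lemma}
\begin{proof}
Let $\ell\le N_0(t)$ and $i\in K_\ell$. Node $j$ holds the key given to $i$ exactly when $i=j$ or $e_{ij}$ has been activated since $t-u_\ell$. Thus, among the first $N_0(t)$ updates, the successes are the decodable ones. If there is none, node $j$ still has version $0$.
\end{proof}

Only the first success matters, so early stopping needs no separate treatment. Moreover, $R_j(\cdot)$ is a Markov chain that adds each missing node $i$ at rate $\lambda_{ij}$.

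For the rest of this section, consider an SHN. Let $J$ be a uniform node, independent of everything else, and write $\hA=\hA_J(t)$. Let $E_\ell$ be the event that update $\ell$ is a success for $J$. List the nodes as $\sigma_1=J,\sigma_2,\dots,\sigma_m$ in the order in which they enter $R_J$. The chain keeps size $r$ for an exponential time of rate $(m-r)\lambda$. These holding times are independent, and $\sigma$ is a uniform permutation independent of them and of the update times.

We call $r_\ell:=|R_J(u_\ell)|$ the \emph{stage} of update $\ell$. For $1\le r\le m$, let $C_r$ count the updates of stage below $r$. It is a sum of independent geometric variables on $\{0,1,\dots\}$ with means $\tl/(m-i)$, $1\le i<r$. Such a variable with mean $g$ has variance $g+g^2$. Writing $H_i=\sum_{x=1}^i1/x$, we get
\begin{equation}\label{eq:mu}
\mu_r:=\E[C_r]=\tl\,(H_{m-1}-H_{m-r}),\qquad \E[C_r^2]\le\mu_r+2\mu_r^2,\qquad \mu_\kappa=L_B .
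\end{equation}
Let $Z_r$ be the size of the intersection of a fixed $n$-set with a uniform $r$-subset of $V^*$, and let
\[
p_r:=\Pr(Z_r\ge\kappa)=\sum_{z\ge\kappa}\binom nz\binom{m-n}{r-z}\Big/\binom mr .
\]
This is nondecreasing in $r$, and is positive exactly when $r\ge\kappa$.

\begin{lemma}\label{lem:marginal}
For every causal rule $\pi$ on an SHN, we have $C_\kappa\le\hA\le C_m$ and
\begin{equation}\label{eq:marginal}
\Pr(E_\ell\mid r_1,\dots,r_\ell)=p_{r_\ell}.
\end{equation}
Also, $\E[\hA_J(t)-A_J(t)]\to0$ as $t\to\infty$. In particular, a bound on $\E[\hA]$ that holds for all $t$ also holds for $\Delta^\pi$.
\end{lemma}
\begin{proof}
Updates of stage below $\kappa$ fail, and those of stage $m$ succeed. Next, condition on all update times. The set $K_\ell$ is determined by the seed and the activations up to $t-u_\ell$. The sets $R_J(u_1),\dots,R_J(u_\ell)$ are determined by $J$ and the later activations, so they are independent of $K_\ell$. By symmetry, $R_J(u_\ell)$ is a uniform $r_\ell$-set given $r_1,\dots,r_\ell$. This proves~\eqref{eq:marginal}.

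Finally, Lemma~\ref{lem:back} gives $0\le\hA_J(t)-A_J(t)\le C_m\one\{C_m>N_0(t)\}$. The mean of the right side tends to zero, because $C_m$ has a fixed integrable law and $N_0(t)\to\infty$.
\end{proof}

We also use two classical correlation inequalities. \emph{Chebyshev's association inequality} gives $\E[\prod_if_i(X)]\ge\prod_i\E[f_i(X)]$ for a real random variable $X$ and bounded, nonnegative, nondecreasing $f_i$. \emph{Harris's inequality}~\cite{harris} gives $\Pr(F\cap F')\ge\Pr(F)\Pr(F')$ for decreasing events $F,F'$ of finitely many independent Bernoulli variables.

\section{Age Analysis for I.I.D. Key Placement}\label{sec:iid}
We begin with arbitrary activation rates, and then specialize to an SHN with $s$ subscribers.

\subsection{Arbitrary Network}
For an i.i.d. rule and $R\subseteq V^*$, let $p(R):=\Pr(|\mathcal K^1\cap R|\ge\kappa)$.

\begin{theorem}\label{thm:exact}
Consider any network, any i.i.d. rule, and a node $j$ with $p(\{j\}\cup\mathcal N_j^+)>0$. Then, w.p.~1,
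\begin{equation}\label{eq:integral}
\Delta_j(k)=D(\{j\})=\lambda_s\int_0^\infty\E\Big[\exp\Big(-\lambda_s\int_0^up(R_j(u'))\,du'\Big)\Big]du-1,
\end{equation}
where $D$ is defined for $\{j\}\subseteq R\subseteq\{j\}\cup\mathcal N_j^+$, from larger sets to smaller ones, by
\begin{equation}\label{eq:rec}
D(R)=\frac{\lambda_s(1-p(R))+\sum_{i\in\mathcal N_j^+\setminus R}\lambda_{ij}D(R\cup\{i\})}{\lambda_sp(R)+\sum_{i\in\mathcal N_j^+\setminus R}\lambda_{ij}} .
\end{equation}
\end{theorem}

The hypothesis only excludes nodes that never decode a new version. In full subscription, $p(R)=\one\{|R|\ge\kappa\}$. The age is then $\lambda_s$ times the mean time needed to hear from $k$ neighbors, which is~\cite[Thm.~1]{source}. The recursion is a coded counterpart of the one in~\cite{yates}.

\begin{proof}
Given the path $R_j(\cdot)$, the successes and the failures form independent Poisson processes in $u$. Their intensities are $\lambda_sp(R_j(u))$ and $\lambda_s(1-p(R_j(u)))$. The path reaches $\{j\}\cup\mathcal N_j^+$ in finite mean time. Therefore $\Lambda(u):=\lambda_s\int_0^up(R_j(u'))du'$ tends to infinity, and $\E[\hA_j(t)]<\infty$. Counting the failures that precede the first success gives
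\[
\E[\hA_j(t)\mid R_j(\cdot)]=\int_0^\infty(\lambda_s-\Lambda'(u))e^{-\Lambda(u)}du=\lambda_s\int_0^\infty e^{-\Lambda(u)}du-1 .
\]

Now let $D(R)$ be the mean number of failures before the first success when the chain starts from $R$. The first event is a new neighbor, a failure or a success. With sums over $i\in\mathcal N_j^+\setminus R$, this gives
\[
\Big(\lambda_s+\sum_i\lambda_{ij}\Big)D(R)=\sum_i\lambda_{ij}D(R\cup\{i\})+\lambda_s(1-p(R))(1+D(R)),
\]
which is~\eqref{eq:rec}.

The process $\hA_j(t)$ is a fixed function of the time shifts of independent marked Poisson processes. It is thus stationary and ergodic, and its time average equals its mean w.p.~1. By the hypothesis, node $j$ decodes some positive version at a finite time w.p.~1. From then on, $A_j=\hA_j$ by Lemma~\ref{lem:back}.
\end{proof}

\subsection{Scalable Homogeneous Network with $s$ Subscribers}
Under the $s$-subscriber rule, a set $R$ with $b$ subscribers and $c$ nonsubscribers has $p(R)$ equal to
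\[
p(b,c):=\sum_{x\ge\kappa-b}\binom cx\binom{m-s-c}{n-s-x}\Big/\binom{m-s}{n-s}.
\]

\begin{corollary}\label{cor:shn}
On an SHN with $0\le s\le n$ subscribers, a subscriber has age $D(1,0)$ and a nonsubscriber has age $D(0,1)$, w.p.~1. Here $D(b,c)=0$ if $b>k$ or $b+c=m$, and otherwise
\begin{equation}\label{eq:bc}
D(b,c)=\frac{\tl(1-p(b,c))+(s-b)D(b+1,c)+(m-s-c)D(b,c+1)}{\tl\,p(b,c)+m-b-c},
\end{equation}
where terms with zero coefficient are omitted. Furthermore,
\begin{equation}\label{eq:closed}
\Delta(s)=\sum_{r=1}^{m-1}\E\Big[\frac{\tl(1-P_r)}{m-r}\prod_{i=1}^r\frac{m-i}{m-i+\tl P_i}\Big].
\end{equation}
In this formula, $P_r=p(B_r,r-B_r)$, and $B_r=|I\cap\{1,\dots,r\}|$ for a uniform $s$-subset $I$ of $\{1,\dots,m\}$. For $s=0$, $P_r=p_r$ is deterministic.
\end{corollary}
\begin{proof}
By symmetry, \eqref{eq:rec} reduces to~\eqref{eq:bc}. For~\eqref{eq:closed}, condition on the set $I$ of positions of the subscribers in $\sigma$. Stage $i$ ends without a success with probability $(m-i)/(m-i+\tl P_i)$. If stage $r$ is reached without a success, it contributes $\tl(1-P_r)/(m-r+\tl P_r)$ failures to $\hA$ on average. Summing over $r$ gives~\eqref{eq:closed}.
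\end{proof}

The recursion~\eqref{eq:bc} has only $O(\kappa m)$ nonzero entries. When $n/m\to\alpha>0$, the bounds~\eqref{eq:old} place the limiting age in $[k\rho,\kappa\rho/\alpha]$. We can now identify the limit.

\begin{corollary}\label{cor:dense}
Fix $k$ and $\rho$. On an SHN, let $m\to\infty$ with $n/m\to\alpha>0$ and $s/m\to\beta<1$. Then
\[
\Delta(s)\to\rho\sum_{r\ge1}\E\Big[(1-\bar P_r)\prod_{i=1}^r\frac1{1+\rho\bar P_i}\Big].
\]
Here $\bar B_r$ is the $r$th partial sum of i.i.d. Bernoulli$(\beta)$ variables, and $\bar P_r$ is the value at $b=\bar B_r$ of $\Pr\big(\mathrm{Bin}(r-b,\frac{\alpha-\beta}{1-\beta})\ge\kappa-b\big)$.
\end{corollary}
\begin{proof}
Each term of~\eqref{eq:closed} converges to the corresponding term above, since a fixed number of draws without replacement become independent in the limit. We have $\E[P_r]=p_r$ and $m-1\le r(m-r)$, so the $r$th term is at most $\rho r(1-p_r)$. Choose $\kappa$ disjoint groups of $\lfloor r/\kappa\rfloor$ draws. If $Z_r<\kappa$, one group contains no key. Hence $1-p_r\le\kappa(1-n/m)^{\lfloor r/\kappa\rfloor}$, and dominated convergence applies.
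\end{proof}

We next determine the effect of subscribers on the whole network.

\begin{theorem}\label{thm:mono}
On an SHN with $n<m$,
\[
L_B<\Delta(0)<\Delta(1)<\dots<\Delta(n)=U_B-\tl/m .
\]
For every integer $a\ge1$, $\Pr(\hA\ge a)$ is nondecreasing in $s$. Every i.i.d. rule $\pi$ satisfies $\Delta^\pi\ge\Delta(0)$.
\end{theorem}

In other words, adding a subscriber worsens the entire stationary age distribution of a randomly chosen node.

\begin{proof}
\emph{Endpoints.} For $s=0$, the first $k$ terms of~\eqref{eq:closed} sum to $L_B$. The next term is positive, because $p_\kappa<1$. For $s=n$, \eqref{eq:bc} gives $D(0,1)=U_B$ and $D(1,0)=U_B-\tl/n$. Their average over the nodes is $U_B-\tl/m$.

\emph{Monotonicity.} Label each node by its position in $\sigma$. For a set $I$ of at most $n$ positions, let $q_I(r)$ be the probability that a uniform $n$-set containing $I$ has at most $k$ elements in $\{1,\dots,r\}$. With $s$ subscribers,
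\begin{equation}\label{eq:tail}
\Pr(\hA\ge a)=\E\Big[\prod_{\ell=1}^aq_I(r_\ell)\Big],
\end{equation}
where $I$ is a uniform $s$-set independent of the stages.

Let $s<n$, and let $x$ be uniform outside $I$. Then $I\cup\{x\}$ is a uniform $(s+1)$-set, and $\E_x[q_{I\cup\{x\}}(r)]=q_I(r)$ by symmetry. For $x<y$ outside $I$, exchanging $x$ and $y$ maps the $n$-sets containing $I\cup\{x\}$ bijectively onto those containing $I\cup\{y\}$. It never increases the number of elements in $\{1,\dots,r\}$. Thus $q_{I\cup\{x\}}(r)$ is nondecreasing in $x$, for every $r$. Chebyshev's association inequality yields
\begin{equation}\label{eq:cheb}
\E_x\Big[\prod_{\ell=1}^aq_{I\cup\{x\}}(r_\ell)\Big]\ge\prod_{\ell=1}^aq_I(r_\ell).
\end{equation}
Hence~\eqref{eq:tail} is nondecreasing in $s$, and so is its sum over $a$, which is $\Delta(s)$.

\emph{Strictness.} Take $a=2$. With positive probability, $r_1=r_2=\kappa$ and $I\subseteq\{2,\dots,n\}$. For $x=1$ and $y=m$, the exchange turns the successful set $\{1,\dots,n\}$ into a failing one. So $q_{I\cup\{x\}}(\kappa)$ has positive variance in $x$, and~\eqref{eq:cheb} is strict on this event.

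\emph{Optimality among i.i.d. rules.} Average~\eqref{eq:integral} over $j$, and condition on the path $|R_J(\cdot)|$. For every i.i.d. rule, the conditional mean of $p(R_J(u'))$ is $p_{|R_J(u')|}$. By Jensen's inequality, replacing $p(R_J(u'))$ by this mean cannot increase~\eqref{eq:integral}. The resulting expression is the age of the uniform rule.
\end{proof}

\section{Age Analysis for Causal Key Placement}\label{sec:causal}
Throughout this section, the network is an SHN with $n<m$. The source may now follow a schedule, or favor the nodes that are most out of date. We first bound its gain for all parameters. We then treat large thresholds and large networks.

\subsection{Bounds for All Parameters}
\begin{theorem}\label{thm:two}
Every causal rule $\pi$ on an SHN satisfies
\begin{equation}\label{eq:two}
L_B+\tfrac12\big(\Delta(0)-L_B\big)\ \le\ \Delta^\pi\ \le\ \Delta(n).
\end{equation}
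In particular, $\Delta(0)\le2\Delta^*$. For every $k$, the constant $\frac12$ in~\eqref{eq:two} is best possible: if $n=k+1<m$ are fixed and $\rho\to\infty$, then $(\Delta^*-L_B)/(\Delta(0)-L_B)\to\frac12$.
\end{theorem}

Thus total key subscription is a worst causal rule. At the other end, no rule removes more than half of the excess of the uniform rule over full subscription. The proof needs a lemma on the uniform rule. For that rule, $D(R)$ depends only on $r=|R|$, and we denote it by $D_r$.

\begin{lemma}\label{lem:D}
For $\kappa\le r\le m$, $D_r$ is nonincreasing in $r$, and $D_r\le1/p_r-1$. For such $r$,
\begin{equation}\label{eq:Dbound}
\Delta(0)=L_B+D_\kappa\le\mu_r+1/p_r-1 .
\end{equation}
\end{lemma}
\begin{proof}
By~\eqref{eq:rec}, $D_m=0$ and
\begin{equation}\label{eq:Dr}
D_r=\frac{\tl(1-p_r)+(m-r)D_{r+1}}{\tl p_r+m-r},\qquad 1\le r<m.
\end{equation}
For $r\ge\kappa$, this is a weighted average of $1/p_r-1$ and $D_{r+1}$. As $p_r$ is nondecreasing, downward induction gives $D_{r+1}\le D_r\le1/p_r-1$. For every $r<m$ we also have $D_r\le\tl/(m-r)+D_{r+1}$, with equality if $r<\kappa$. Summing these relations, with $\Delta(0)=D_1$, proves~\eqref{eq:Dbound}.
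\end{proof}

The main step below, \eqref{eq:nbue}, has the form of a classical bound for lifetimes that are new better than used in expectation~\cite{barlow}. Here the tail belongs to an arbitrary causal rule, while the mean belongs to the uniform rule.

\begin{proof}[Proof of Theorem~\ref{thm:two}]
\emph{Upper bound.} By~\eqref{eq:marginal}, $\Pr(\hA\ge a)\le\Pr(E_a^c)=1-\E[p_{r_a}]$. If the key set never changes, a failure of update $a$ forces all more recent updates to fail. So equality holds for $s=n$. Now sum over $a$.

\emph{Lower bound.} Write $C=C_\kappa$ and $W=\hA-C\ge0$. Let $h(r)=1+D_r$ and $\theta=h(\kappa)$. Put $x_0=\kappa$ and $x_i=r_{C+i}$ for $i\ge1$. By the strong Markov property, $(x_i)_{i\ge0}$ is a homogeneous Markov chain, and its law does not depend on the rule. Under the uniform rule, $h(r)$ is the mean index of the first success when starting from stage $r$. Conditioning on the first update gives
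\[
h(x_{i-1})=1+\E[(1-p_{x_i})h(x_i)\mid x_{i-1}].
\]
Taking expectations and summing over $1\le i\le a$, we obtain
\begin{equation}\label{eq:tele}
\sum_{i=1}^a\E[p_{x_i}h(x_i)]=a+\E[h(x_a)]-\theta .
\end{equation}

Now consider any causal rule. For $1\le i\le\ell$, the event $\{C=\ell-i\}$ is determined by $r_1,\dots,r_\ell$. Applying~\eqref{eq:marginal} and summing over $\ell$ gives
\[
\E[h(x_i)\one_{E_{C+i}}]=\E[h(x_i)p_{x_i}].
\]
The stages are nondecreasing, so Lemma~\ref{lem:D} gives $h(x_a)\le h(x_i)\le\theta$ for $i\le a$. If $W<a$, one of $E_{C+1},\dots,E_{C+a}$ occurs. Therefore, on every sample path,
\[
\theta\,\one\{W<a\}\le\theta-h(x_a)+\sum_{i=1}^ah(x_i)\one_{E_{C+i}} .
\]
By~\eqref{eq:tele}, the right side has mean $a$. Hence
\begin{equation}\label{eq:nbue}
\Pr(W<a)\le a/\theta .
\end{equation}
With $f=\theta-\lfloor\theta\rfloor$, it follows that
\[
\E[W]\ge\sum_{a=1}^{\lfloor\theta\rfloor}\Big(1-\frac a\theta\Big)=\frac{\theta-1}2+\frac{f(1-f)}{2\theta}\ge\frac{D_\kappa}2 .
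\]
Since $\E[C]=L_B$ and $D_\kappa=\Delta(0)-L_B$, the lower bound follows.

\emph{Sharpness.} Let $n=\kappa$ and $Q=\binom m\kappa=1/p_\kappa$. By~\eqref{eq:Dr} and $D_{\kappa+1}\le Q-1$, we have $D_\kappa\to Q-1$ as $\rho\to\infty$. Let the source cycle through all $Q$ key sets, and continue the cycle at negative times. The permutation $\sigma$ is independent of $C$ and of the update times. So the least $i\ge1$ with $K_{C+i}=\{\sigma_1,\dots,\sigma_\kappa\}$ is uniform on $\{1,\dots,Q\}$. That update is a success, which gives
\begin{equation}\label{eq:cyclic}
\Delta^*\le L_B+(Q-1)/2 .
\end{equation}
Together with the lower bound, this proves the limit.
\end{proof}

\subsection{Large Decoding Threshold}
The possible relative gain over the uniform rule vanishes as $k$ grows.

\begin{theorem}\label{thm:largek}
Let $0<\varepsilon<1/4$ and $H_{k+1}\ge8\varepsilon^{-2}\ln(3/\varepsilon^3)$. Then $\Delta^*\ge(1-4\varepsilon)\Delta(0)$ on every SHN, for all $m>n>k$ and all rates.
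\end{theorem}

The required $k$ is very large, so the content of the theorem is its uniformity. We first show that $p_r$ rises steeply when $k$ is large.

\begin{lemma}\label{lem:steep}
Let $0<\varepsilon<1$ and $M:=\varepsilon H_\kappa/2-2>0$. If $\kappa\le r'\le r\le m$ and $\mu_r\le(1-\varepsilon)U_B$, then
\[
p_{r'}\le p_r\exp\big(-\tfrac M4(1-\mu_{r'}/\mu_r)\big).
\]
\end{lemma}
\begin{proof}
It suffices to prove
\begin{equation}\label{eq:step}
\ln\frac{p_r}{p_{r-1}}\ge\frac M4\cdot\frac{\mu_r-\mu_{r-1}}{\mu_r}
\end{equation}
whenever $r>\kappa$ and $\mu_r\le(1-\varepsilon)U_B$. The lemma then follows by summation, as $\mu_r$ is increasing.

Put $\phi=U_B/\tl=H_n-H_{n-\kappa}$. Comparison with integrals gives $\mu_r/\tl\ge\ln\frac m{m-r+1}$ and $\phi\le\ln\frac{n+1/2}{n-\kappa+1/2}$. Hence
\[
\frac{m-r+1}m\ge e^{-(1-\varepsilon)\phi}\ge\frac{n-\kappa+1/2}{n+1/2}(1+\varepsilon\phi).
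\]
Also, $(n-\kappa+\frac12)\phi\ge\frac12\sum_{i=1}^\kappa\frac{n-\kappa+1}{n-\kappa+i}\ge\frac12H_\kappa$. Therefore
\[
G:=(n+1)\frac{m-r+1}{m+2}-(n-\kappa)\ge(n+1)\frac{m-r+1}m-2-(n-\kappa)\ge M .
\]
In particular, $m-r\ge n-\kappa$, so $\Pr(Z_r=\kappa)>0$.

For $\kappa\le z\le\min\{n,r\}$, the ratio
\[
\frac{\Pr(Z_r=z+1)}{\Pr(Z_r=z)}=\frac{(n-z)(r-z)}{(z+1)(m-n-r+z+1)}
\]
is nonincreasing in $z$. Its value $\eta$ at $z=\kappa$ satisfies
\[
1-\eta=\frac{(m+2)G}{(\kappa+1)(m-n-r+\kappa+1)}\ge\frac{mM}{(\kappa+1)(m-r+1)} .
\]
Summing a geometric series gives $p_r\le\Pr(Z_r=\kappa)/(1-\eta)$. Next, $p_r-p_{r-1}$ is the probability that the $\kappa$th key appears at the $r$th draw, which is $\frac\kappa r\Pr(Z_r=\kappa)$. Thus
\[
\ln\frac{p_r}{p_{r-1}}\ge\frac{p_r-p_{r-1}}{p_r}\ge\frac\kappa r(1-\eta)\ge\frac{mM}{2r(m-r+1)} .
\]
Finally, $\mu_r-\mu_{r-1}=\tl/(m-r+1)$ and $\mu_r\ge\tl(r-1)/m\ge\tl r/(2m)$. These give~\eqref{eq:step}.
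\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:largek}]
Write $\Delta=\Delta(0)$. Since $\Delta^*\ge\mu_\kappa$, we may assume $\mu_\kappa<(1-3\varepsilon)\Delta$. Let $r$ and $r'$ be the largest indices with $\mu_r\le(1-\varepsilon)\Delta$ and $\mu_{r'}\le(1-3\varepsilon)\Delta$. As $\Delta\le\mu_m$, we have $\kappa\le r'\le r<m$. Moreover,
\[
\frac{\mu_{r+1}}{\mu_{r+1}-\mu_r}=\sum_{i=1}^r\frac{m-r}{m-r+i-1}\ge H_r\ge\frac1\varepsilon .
\]
So $\mu_r\ge(1-\varepsilon)\mu_{r+1}\ge(1-2\varepsilon)\Delta$. It follows that $r'<r$ and $1-\mu_{r'}/\mu_r\ge\varepsilon$. By~\eqref{eq:Dbound}, $p_r\le1/(1+\varepsilon\Delta)$. Lemma~\ref{lem:steep} applies because $\Delta\le U_B$, and the hypothesis gives $\varepsilon M/4\ge\ln(2/\varepsilon^3)$. Hence
\[
(1+2\Delta)p_{r'}\le\frac{1+2\Delta}{1+\varepsilon\Delta}\cdot\frac{\varepsilon^3}2\le\varepsilon^2 .
\]

Fix a causal rule. Let $\mu=\mu_{r'+1}$, so that $(1-3\varepsilon)\Delta<\mu\le\Delta$. Let $F$ be the event that some update of stage at most $r'$ succeeds. By~\eqref{eq:marginal} and a union bound, $\Pr(F)\le\mu p_{r'}$. Outside $F$, we have $\hA\ge C_{r'+1}$. The Cauchy--Schwarz inequality and~\eqref{eq:mu} now give
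\[
\E[\hA]\ge\mu-\sqrt{(\mu+2\mu^2)\mu p_{r'}}\ge(1-\varepsilon)\mu\ge(1-4\varepsilon)\Delta .\qedhere
\]
\end{proof}

\subsection{Large Network with Few Keys}
For $d\ge\kappa$, define
\[
a_m(d):=\Bigg(\frac{(k+2)(\rho m)^{k+1}}{\binom d{k+1}}\Bigg)^{1/(k+2)},\qquad
\gamma_k:=\int_0^\infty e^{-x^{k+2}}dx=\Gamma\Big(\frac{k+3}{k+2}\Big).
\]
For fixed $k$ and $\rho$, $a_m(d)$ has order $(m/d)^{(k+1)/(k+2)}$. If $d=o(m)$, then $a_m(d)\to\infty$ and $d\,a_m(d)/m\to0$.

\begin{theorem}\label{thm:sparse}
Fix $k$ and $\rho$. On an SHN, let $m\to\infty$ with $n=o(m)$.
\begin{enumerate}
\item[(a)] $\Delta^*\sim\Delta(0)\sim\gamma_k\,a_m(n)$.
\item[(b)] If $n-s\ge k+1$ and $s=O(n-s)$, then $\Delta(s)\sim\gamma_k\,a_m(n-s)$.
\item[(c)] If $n$ and $s$ are fixed and $n-s\le k$, then $\Delta(s)\sim\rho m\,(H_s-H_{n-k-1})$.
\end{enumerate}
\end{theorem}

For fixed $k$ and $n$, the discussion in~\cite[Sec.~IV-B]{source} describes the age as linear in $m$. The theorem shows that this is so exactly when the randomly placed keys are too few to decode on their own. Otherwise, both bounds in~\eqref{eq:old} miss the true order by a power of $m$. The converse in (a) rests on the next lemma.

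\begin{lemma}\label{lem:harris}
For every causal rule on an SHN and every integer $a\ge1$,
\begin{equation}\label{eq:harris}
\Pr(\hA\ge a)\ge\E\Big[\prod_{\ell=1}^a\Big(1-\binom n\kappa(\lambda u_\ell)^\kappa\Big)_{+}\Big]-\frac\kappa m\binom n\kappa\sum_{\ell=1}^a\E[(\lambda u_\ell)^k].
\end{equation}
\end{lemma}
\begin{proof}
Condition on all update times. Let $F_\ell$ be the event that $K_\ell\cap R_J(u_\ell)$ has at most $k$ nodes other than $J$. Let $\mathcal H_\ell$ be generated by $J$, the seed, and the activations up to time $t-u_\ell$. By causality, $\mathcal H_\ell$ determines $K_\ell,\dots,K_a$.

Given $\mathcal H_\ell$, the indicators $\one\{i\in R_J(u_\ell)\}$, $i\ne J$, are independent, and each has mean at most $\lambda u_\ell$. All of $F_\ell,\dots,F_a$ are decreasing events of these indicators. Harris's inequality and a union bound over the $\kappa$-subsets of $K_\ell$ give
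\[
\Pr(F_\ell\cap\dots\cap F_a\mid\mathcal H_\ell)\ge\Big(1-\binom n\kappa(\lambda u_\ell)^\kappa\Big)_{+}\Pr(F_{\ell+1}\cap\dots\cap F_a\mid\mathcal H_\ell).
\]
The first factor on the right is a constant under our conditioning. Taking expectations and iterating over $\ell$ bounds $\Pr(F_1\cap\dots\cap F_a)$ below by the product in~\eqref{eq:harris}.

It remains to account for the node's own key. The event $F_\ell\cap E_\ell$ requires $J\in K_\ell$, and also requires $k$ other nodes of $K_\ell$ to lie in $R_J(u_\ell)$. The node $J$, the set $K_\ell$ and the activations after $t-u_\ell$ are independent. So this event has probability at most $\frac nm\binom{n-1}k(\lambda u_\ell)^k=\frac\kappa m\binom n\kappa(\lambda u_\ell)^k$. Subtract these probabilities and average over the update times.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sparse}]
Write $a_m=a_m(n)$, so that $\binom n\kappa a_m^{\kappa+1}=(\kappa+1)(\rho m)^\kappa$. Fix $x>0$.

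\emph{(a) Lower bound.} Take $a=\lceil xa_m\rceil$ in~\eqref{eq:harris}. We have $\lambda u_\ell=\lambda_su_\ell/\tl$, and $\lambda_su_\ell$ is the $\ell$th partial sum of i.i.d. unit exponentials. By the strong law, $\sum_{\ell\le a}(\lambda_su_\ell)^\kappa\sim a^{\kappa+1}/(\kappa+1)$ w.p.~1. Hence $\sum_{\ell\le a}\binom n\kappa(\lambda u_\ell)^\kappa\to x^{k+2}$, while the largest term tends to zero. By bounded convergence, the first term in~\eqref{eq:harris} tends to $e^{-x^{k+2}}$.

Since $\E[(\lambda_su_\ell)^k]\le(\ell+k)^k$, the second term is $O\big(\binom n\kappa a_m^\kappa/m^\kappa\big)=O(1/a_m)$. Thus
\begin{equation}\label{eq:weibull}
\Pr(\hA\ge\lceil xa_m\rceil)\ge e^{-x^{k+2}}-o(1),
\end{equation}
where the error term depends on neither the rule nor $t$. Integrating over $x$ and using Fatou's lemma gives $\liminf\Delta^*/a_m\ge\gamma_k$.

\emph{(a) Upper bound.} Let $\bar r=\lceil xa_m/\rho\rceil$, so that $n\bar r/m\to0$. We use
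\[
\binom{Z_r}\kappa-\kappa\binom{Z_r}{\kappa+1}\le\one\{Z_r\ge\kappa\}\le\binom{Z_r}\kappa,
\qquad \E\binom{Z_r}i=\binom ni\binom ri\Big/\binom mi .
\]
They give $p_r=(1+o(1))\binom n\kappa\binom r\kappa/\binom m\kappa$, uniformly in $r\le\bar r$. Consequently,
\[
p_{\bar r}\sim\frac{(k+2)x^{k+1}}{a_m},\qquad \rho\sum_{i\le ya_m/\rho}p_i\to y^{k+2}\quad(0<y<x).
\]
Unroll~\eqref{eq:Dr} up to stage $\bar r$. Using $\tl/(m-i)\ge\rho$ and $D_{\bar r}\le1/p_{\bar r}$, we get
\[
\Delta(0)\le\sum_{r<\bar r}\frac{\tl}{m-r}\prod_{i\le r}\frac1{1+\rho p_i}+\frac1{p_{\bar r}} .
\]
Here $\tl/(m-r)\to\rho$ uniformly, and the product at $r=\lfloor ya_m/\rho\rfloor$ tends to $e^{-y^{k+2}}$. By bounded convergence,
\[
\limsup\frac{\Delta(0)}{a_m}\le\int_0^xe^{-y^{k+2}}dy+\frac1{(k+2)x^{k+1}} .
\]
Letting $x\to\infty$ proves (a), because $\Delta^*\le\Delta(0)$.

\emph{(b)} Let $d=n-s$. Generate $\mathcal M^v$ by drawing a uniform $d$-subset of $V^*$ and replacing its subscribers by uniformly chosen new nonsubscribers. Then $\mathcal K^v$ contains the original $d$-set. So $\Delta(s)$ is at most the age of the uniform rule with $d$ keys, and (a) gives the upper bound.

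For the lower bound, the sets $\mathcal M^v$ alone form an i.i.d. rule with $d$ keys, to which~\eqref{eq:weibull} applies. Put $a=\lceil xa_m(d)\rceil$. The subscribers' keys do not affect updates $1,\dots,a$ unless $R_J(u_a)$ meets $\mathcal S$. This has probability at most $s/m+s\lambda\E[u_a]=s/m+sa/\tl$, which tends to zero as $s=O(d)$. Hence~\eqref{eq:weibull} holds for the $s$-subscriber rule with $a_m(d)$ in place of $a_m$. Fatou's lemma completes the proof of (b).

\emph{(c)} Let $d=n-s$ and $b=\kappa-d$, so that $1\le b\le s$. No update succeeds before $R_J$ contains $b$ subscribers. If $J\notin\mathcal S$, the mean number of updates until then is $\tl(H_s-H_{s-b})$, and otherwise it is smaller. Since $\Pr(J\in\mathcal S)\to0$ and $s-b=n-k-1$, the lower bound follows.

For the upper bound, fix $0<\delta<1$ and wait until $R_J$ also contains $\lceil\delta m\rceil$ nonsubscribers. This adds at most $\tl(-\ln(1-\delta)+o(1))$ updates on average. Given the path of $R_J$, the remaining updates succeed independently, each with probability at least $p(b,\lceil\delta m\rceil)\to\delta^d$. They add $O(1)$ to the mean age. Divide by $\rho m$, let $m\to\infty$, and then let $\delta\to0$.
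\end{proof}

For fixed rates, Theorems~\ref{thm:largek} and~\ref{thm:sparse} cover every way in which the age of the uniform rule can diverge.

\begin{corollary}\label{cor:opt}
Fix $\rho$. Along any sequence of SHN parameters $(k,n,m)$ with $\Delta(0)\to\infty$, we have $\Delta^*/\Delta(0)\to1$.
\end{corollary}
\begin{proof}
Every subsequence has a further subsequence on which $k\to\infty$ or $k$ is constant. Theorem~\ref{thm:largek} covers the first case. In the second, $\Delta(0)\le U_B\le\rho\kappa^2m/n$ forces $n=o(m)$, and Theorem~\ref{thm:sparse}(a) applies.
\end{proof}

\section{Discussion and Numerical Results}\label{sec:num}
The values in this section are evaluations of our formulas, not simulations. For an SHN with $(k,n,m)=(1,2,3)$, Corollary~\ref{cor:shn} gives
\[
\Delta(0)=\frac\tl2+\frac{2\tl}{3+\tl},\qquad \Delta(1)=\frac{5\tl}6+\frac{2\tl}{3(2+\tl)},\qquad\Delta(2)=\frac{7\tl}6 .
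\]
Table~\ref{tab:ex} compares these with~\eqref{eq:old}. At $\tl=60$, the earlier bounds give the interval $[30,90]$ for all three rules. The exact ages range from $31.9$ to $70$. Moreover, \eqref{eq:two} and~\eqref{eq:cyclic} confine the optimum over all causal rules to $[30.95,31]$.

\begin{table}[h]
\caption{Ages and Bounds for $(k,n,m)=(1,2,3)$}\label{tab:ex}
\centering
\begin{tabular}{|c||c|c|c|c|c|c|}
\hline
$\tl$ & $L_B$ & $(L_B+\Delta(0))/2$ & $\Delta(0)$ & $\Delta(1)$ & $\Delta(2)$ & $U_B$\\ \hline
1 & 0.5 & 0.750 & 1.000 & 1.056 & 1.167 & 1.5\\ \hline
6 & 3 & 3.667 & 4.333 & 5.500 & 7.000 & 9\\ \hline
60 & 30 & 30.952 & 31.905 & 50.645 & 70.000 & 90\\ \hline
\end{tabular}
\end{table}

The simulations in~\cite[Sec.~VI-B]{source} also indicate that the curves for different $s$ merge under fast gossip. This holds for all causal rules on an SHN. By~\eqref{eq:marginal}, $\Pr(\hA\ge1)$ does not depend on the rule. By~\eqref{eq:mu}, $\E[(\hA-1)_+]\le\E[C_m(C_m-1)]/2\le\mu_m^2$. Hence
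\[
0\le\Delta(n)-\Delta^*\le(\tl H_{m-1})^2 .
\]
With the other parameters fixed, this gap is $O(\lambda_e^{-2})$. For $k\ge1$, the ages themselves have order $\lambda_e^{-1}$.

\section{Discussion on the Value of Memory}\label{sec:memory}
In the memoryless scheme, keys are discarded when a new version appears. For the uniform rule on an SHN, \cite[Thm.~4, Prop.~1]{source} simplify to the average age $\bar\Delta(0)=1/\omega-1$, where
\[
\omega=\frac nm\prod_{i=1}^k\frac{n-i}{n-i+\tl}+\frac{m-n}m\prod_{i=0}^k\frac{n-i}{n-i+\tl}.
\]
The simplification uses $\lambda_s\E[\min(X,U)]=\Pr(U<X)$, for $U$ exponential of rate $\lambda_s$ and independent of $X$.

Fix $k$ and $\rho$, and let $n=o(m)$. Then $\omega\sim(1+\rho)\,\kappa!\binom n\kappa/(\rho m)^\kappa$, and Theorem~\ref{thm:sparse}(a) becomes
\[
\Delta(0)\sim\gamma_k\Big((k+2)!\,(1+\rho)\,\bar\Delta(0)\Big)^{1/(k+2)} .
\]
In this regime, memory reduces the age to a constant multiple of its $(k+2)$th root.

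\section{Conclusion}\label{sec:concl}
We have found the exact version age of threshold-coded updates for nodes with memory under i.i.d. key placement, including partial key subscription. On the homogeneous network with $n<m$, every subscriber raises the average age. There, uniform placement is the best i.i.d. rule and is within a factor of two of the best causal rule. For fixed rates, it is asymptotically optimal whenever its age diverges.

We have not determined $\Delta^*$ for general finite parameters, and the cyclic rule shows that it can be smaller than $\Delta(0)$. The sharpness in Theorem~\ref{thm:two} concerns the excess over $L_B$, so the largest value of $\Delta(0)/\Delta^*$ for a given $k\ge1$ is also open. Two further directions are optimal placement on heterogeneous networks, and protocols in which nodes relay the keys of other nodes.

\end{document}
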